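# A Note on the Distributions That Admit Piecewise Linear Decision Rules in Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Walkup and Wets proved that a two-stage stochastic linear program with random right-hand sides has a continuous piecewise linear optimal decision rule, and that a three-stage program need not. This note determines when their theorem holds with any number of stages. Suppose the right-hand-side variables observed after the second stage have finite means and are jointly independent of the second-stage right-hand side; they may depend on one another. Then every program with a finite objective has a continuous piecewise linear optimal second-stage rule if and only if the joint distribution of these variables is a finite mixture of point masses and uniform distributions on line segments. In that case the later rules can also be taken piecewise linear. In every other case a fixed inventory program has no piecewise linear optimal rule, even a discontinuous one. A necessary and sufficient condition is also given when costs and matrices are random, provided they are bounded and all the sources of randomness are independent.

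---

The purpose of this note is to find how far the decision rule theorem of Walkup and Wets [11] extends beyond two stages. Their theorem holds for all programs and all distributions, while their three-stage counterexample uses one program and one distribution. Here the distribution of the later random variables is fixed, and the question is whether all programs built on it have piecewise linear optimal rules. The answer is yes exactly when the distribution is made up of finitely many points and uniformly weighted segments. Sufficiency is proved first. An inventory example then gives necessity, and the criterion is afterwards extended to independent random costs and matrices.

Several sufficient conditions are known, and the early literature is surveyed in [5]. If the later variables have finite support, the later stages form one linear program and [11] applies. Forcier, Gaubert and Leclère [3] showed that the value functions remain polyhedral for general distributions of the costs, when the constraint data have finite support and suitable independence holds. For simple recourse, the fact that uniform demands give piecewise quadratic expected costs goes back to Beale [1]. Piecewise quadratic value functions were used in multistage programming by Louveaux [7]. The sufficiency proofs below build on these ideas, with no restriction on the recourse matrices. The author knows of no earlier result identifying the largest class of distributions for which the theorem holds.

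Let $N\ge3$, and take the $N$-stage program

$$
\begin{gathered}
\inf_{x_1}\ q_1x_1+E\Big\{\inf_{x_2}\ q_2x_2+E\big\{\cdots+E\{\inf_{x_N}\ q_Nx_N\}\cdots\big\}\Big\}\\
W_1x_1=p_1,\qquad T_2x_1+W_2x_2=\xi_2,\\
T_tx_{t-1}+W_tx_t=p_t(\xi_t)\quad(3\le t\le N),\qquad x_1,\dots,x_N\ge0 .
\end{gathered}\tag{1}
$$

The costs and matrices are fixed, the maps $p_t$ are affine, and $\xi_t$ is observed just before $x_t$ is chosen. The vector $\zeta=(\xi_3,\dots,\xi_N)\in R^d$ has distribution $\mu$. It is assumed to have a finite mean and to be independent of $\xi_2$.

A *program over* $\mu$ is any choice of the remaining data, including the dimensions of the decisions and the dimension and distribution of $\xi_2$. Free variables and inequalities can be put in the form (1) as usual. Extra variables can carry past decisions and observations forward, so a right-hand side may be any affine function of the observations to date, including $\xi_2$.

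Write $h_t=(\xi_3,\dots,\xi_t)$ and $p_2(\xi_2)=\xi_2$. The meaning of (1) is given by $Q_{N+1}=0$ and the recursion

$$
\begin{aligned}
v_t(r\mid h_t)&=\inf\{q_ty+Q_{t+1}(y\mid h_t): W_ty=r,\ y\ge0\},\\
Q_t(x\mid h_{t-1})&=E\{v_t(p_t(\xi_t)-T_tx\mid h_t)\mid h_{t-1}\}.
\end{aligned}\tag{2}
$$

As in [10], infinite values are allowed and $+\infty-\infty=+\infty$. The objective at $x_1$ is $q_1x_1+Q_2(x_1)$. Given $x_1=x^0$ and $\xi_2=\xi$, the *second-stage program* is

$$
\min\{q_2y+Q_3(y): W_2y=\xi-T_2x^0,\ y\ge0\}.\tag{3}
$$

A function is *piecewise linear* if its domain is a finite union of sets on which it is affine, each set being defined by finitely many strict or weak linear inequalities. Continuity is not part of the definition. A distribution will be called *segmental* if it is a finite mixture of uniform distributions on bounded line segments, where a single point counts as a segment. On the real line these are the histograms with finitely many bars and finitely many atoms. Affine images of segmental distributions are segmental.

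**THEOREM 1.** *Let $\zeta$ have a finite mean and be independent of $\xi_2$. The following conditions on its distribution $\mu$ are equivalent.*

*(a) $\mu$ is segmental.*

*(b) For every program over $\mu$ and every feasible $x^0$ with a finite objective value, there is a continuous piecewise linear function $y^0(\xi)$, defined on a polyhedron containing the support of $\xi_2$, which solves (3) at every point of that polyhedron.*

*(c) The inventory program (4) below, whose data depend only on the dimensions of $\xi_3,\dots,\xi_N$, has a piecewise linear second-stage rule, continuous or not, which is optimal with probability 1.*

*When these conditions hold, the rule in (b) can be followed by decisions $x_3,\dots,x_N$ which are optimal with probability 1 and are piecewise linear functions of the observations to date.*

The theorem of [11] is statement (b) for programs whose later stages are empty.

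Some terminology and two lemmas are needed. Polyhedra are closed and convex. A finite family of affine functions divides space into *cells*, the nonempty sets obtained by prescribing a sign $+$, $0$ or $-$ for each function. Cells are convex and relatively open.

Call a convex function *piecewise quadratic* if it is $+\infty$ outside a nonempty polyhedron, its domain, and the domain is a finite union of polyhedra on each of which it is a polynomial of degree at most 2. It is *polyhedral* if the degrees are at most 1. Let $\mathcal Q$ consist of the piecewise quadratic convex functions together with the functions that are nowhere finite. Define $\mathcal P$ in the same way from the polyhedral functions. Both classes are closed under positive linear combinations and affine substitutions. An expectation of functions is nowhere finite if, with positive probability, the function being averaged is nowhere finite.

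The first lemma belongs to parametric quadratic programming. For a single quadratic, the least-norm selection is studied in [9]. A proof is given in the form required here.

**LEMMA 1.** *Let $f\in\mathcal Q$ and $v(r)=\inf\{f(y):Wy=r\}$. Then $v\in\mathcal Q$, and $v\in\mathcal P$ if $f\in\mathcal P$. If $v$ is finite somewhere, it is finite on the polyhedron $D=W(\operatorname{dom}f)$. In that case the minimizer $y^0(r)$ of least Euclidean norm exists and is continuous and piecewise linear on $D$.*

*Proof.* We may suppose that $f$ is finite somewhere, so that it is a closed proper convex function. On a nonempty polyhedron, a quadratic either attains its infimum or tends to $-\infty$ along a half-line [4], [2]. Thus if $v(r)=-\infty$ for some $r$, then $f$ decreases linearly along a half-line whose direction lies in the kernel of $W$. A closed convex function has the same asymptotic slope in a given direction from every point of its domain [8, Theorem 8.5]. Hence $v=-\infty$ throughout $D$, and $v$ is nowhere finite. In the remaining case $v$ is finite and attained on $D$.

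Let $\Gamma_1,\dots,\Gamma_M$ be all the nonempty faces of the pieces of $f$. On $\Gamma_i$ the function $f$ agrees with a polynomial $f_i$, whose quadratic part $a_i$ is nonnegative on the subspace $L_i$ parallel to $\Gamma_i$. For $\delta\in WL_i$, let $J_i\delta$ be the least-norm minimizer of $a_i$ on $\{z\in L_i:Wz=\delta\}$. Each $J_i$ is linear. Let $K$ bound their norms.

Fix $\varepsilon>0$. For $r\in W(\operatorname{aff}\Gamma_i)$, let $g_i(r)$ minimize $f_i(y)+\varepsilon|y|^2$ on $\{y\in\operatorname{aff}\Gamma_i:Wy=r\}$. Subtracting the first-order conditions shows that $z=g_i(r)-g_i(r')$ minimizes $a_i(z)+\varepsilon|z|^2$ on $\{z\in L_i:Wz=r-r'\}$. Since $a_i(z)\ge a_i(J_i(r-r'))$, it follows that

$$|g_i(r)-g_i(r')|\le|J_i(r-r')|\le K|r-r'|.$$

Now let $y_\varepsilon(r)$ be the unique minimizer of $f(y)+\varepsilon|y|^2$ subject to $Wy=r$, and let $v_\varepsilon(r)$ be the minimum. The point $y_\varepsilon(r)$ lies in the relative interior of some $\Gamma_i$, and then it equals $g_i(r)$. So the sets

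$$R_i=\{r\in D:y_\varepsilon(r)=g_i(r)\in\Gamma_i\}$$

cover $D$. They are also closed. Indeed, a finite convex function on a polyhedron is upper semicontinuous [8, Theorem 10.2]. If $r_k\in R_i$ and $r_k\to r$, then $g_i(r)\in\Gamma_i$ is feasible and has value $\lim v_\varepsilon(r_k)\le v_\varepsilon(r)$, so $r\in R_i$.

Thus $y_\varepsilon$ is $K$-Lipschitz on each of finitely many closed sets covering the convex set $D$, and hence on $D$. The inequalities $|y_\varepsilon|\le|y^0|$ and $f(y_\varepsilon)\le f(y^0)+\varepsilon|y^0|^2$ show that $y_\varepsilon\to y^0$ pointwise as $\varepsilon\to0$. Therefore $y^0$ is continuous.

Suppose $y^0(r)$ lies in the relative interior of $\Gamma_i$. By convexity it is then the least-norm minimizer of $f_i$ on $\{y\in\operatorname{aff}\Gamma_i:Wy=r\}$. These minimizers are the solutions of a linear system with a fixed matrix and a right-hand side affine in $r$. So at each point $y^0$ agrees with one of finitely many affine maps. Divide $D$ by the cells of the differences between corresponding components of these maps. By continuity $y^0$ is affine on each part. Finally, $v$ is convex and equals $f\circ y^0$, which gives the assertions about $v$. ∎

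**LEMMA 2.** *If $g(x,u)$ belongs to $\mathcal P$ and $u$ is scalar, then $G(x)=\int_0^1g(x,u)\,du$ belongs to $\mathcal Q$.*

*Proof.* We may suppose that $g=\max_i(\alpha_i(x)+\beta_iu)$ on a polyhedral domain, with $\alpha_i$ affine. Then $G$ is convex. It is finite and continuous on the polyhedron where $(x,0)$ and $(x,1)$ both lie in $\operatorname{dom}g$, and it is $+\infty$ elsewhere.

When $\beta_i\ne\beta_j$, the corresponding terms cross at a point $u_{ij}(x)$ which is affine in $x$. Take the cells of all differences among $0$, $1$ and the $u_{ij}$, and of all differences among the $\alpha_i$. On each cell the order of the crossings is fixed, and so is a maximizing index between consecutive crossings. There $G$ is a sum of integrals of affine functions between affine limits, and so has degree at most 2. ∎

*Proof that (a) implies (b) and the last assertion of Theorem 1.* We prove the following by backward induction on $t\ge3$, for programs started at stage $t$. If $(\xi_t,\dots,\xi_N)$ is segmental, then $Q_t\in\mathcal Q$; moreover, where $Q_t(x)$ is finite, there are almost surely optimal decisions which are piecewise linear in $x$ and the observations to date. For $t=N+1$ there is nothing to prove.

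The segments on which $\xi_t$ is constant give finitely many atoms $\alpha$ of $\xi_t$. Given $\xi_t=\alpha$, the other segments have probability zero, so the later variables are again segmental. By induction and Lemma 1, the function $v_t(p_t(\alpha)-T_tx\mid\alpha)$ is in $\mathcal Q$, and the decisions have the required form.

Subdivide the other segments so that any two of their projections on the space of $\xi_t$ either coincide or share at most one point. Fix one projection and parametrize it affinely by $u\in[0,1]$. The segments above it are graphs of affine functions $\zeta^j(u)$. For almost every $u$, the conditional distribution given $\xi_t$ is carried by the points $\zeta^j(u)$, with weights that do not depend on $u$.

Two affine functions of $u$ agree either identically or at no more than one point. Apart from finitely many $u$, therefore, the same scenarios agree through each stage, and the scenario tree does not depend on $u$. The optimal cost from stage $t$ onward is then the value $g(x,u)$ of a single linear program, with fixed matrix and costs and a right-hand side affine in $(x,u)$. By Lemma 1, $g\in\mathcal P$, and where $g$ is finite this program has a solution piecewise linear in $(x,u)$. The parameter $u$ is affine in $\xi_t$, and the current node of the tree is identified by linear equations among the observations. So these decisions also have the required form.

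Now $Q_t$ is a positive combination of the finitely many terms coming from atoms and the finitely many integrals $\int_0^1g(x,u)\,du$. Lemma 2 gives $Q_t\in\mathcal Q$, which completes the induction.

Apply Lemma 1 to the function equal to $q_2y+Q_3(y)$ for $y\ge0$ and to $+\infty$ elsewhere. Since $Q_2(x^0)$ is finite, $v_2(\xi_2-T_2x^0)$ is finite with probability 1. Hence the closed polyhedron $T_2x^0+D$ contains the support of $\xi_2$, and the least-norm solution of (3) is the rule required in (b). ∎

The converse comes from an example. Let $e=(1,\dots,1)\in R^d$. The first stage is empty. At the second stage one observes $\xi_2=w=(a,b,c)\in R^{3d}$, which has the standard normal distribution on the hyperplane $c_1=0$, and chooses a real number $y$. The intermediate stages only record observations. The program is

$$
\begin{gathered}
E_w\Big\{\min_y\ E_\zeta\{\min_{z\ge0}\ z_1+z_2+2z_3\}\Big\}\\
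a+ye+z_1e\ge\zeta,\qquad b+ye+z_2e\ge\zeta,\qquad c-ye+z_3e\ge\zeta .
\end{gathered}\tag{4}
$$

One may think of four depots with net stocks $a,b,c,c$ of $d$ parts, which are moved only in kits containing one unit of each part. The last two depots send $y$ kits each, one to the first depot and one to the second. All four then face the demand $\zeta$, and cover shortages with emergency kits at unit price. The objective is finite, so (b) implies (c).

*Proof that (c) implies (a).* Let $F(z)=P(\zeta\le z)$, and let $F^-(z)$ be the probability that $\zeta_i<z_i$ for all $i$. These functions agree outside countably many hyperplanes. Put

$$\psi(z)=E\max(0,\zeta_1-z_1,\dots,\zeta_d-z_d),\qquad \Phi(w)=\psi(a)+\psi(b)+2\psi(c).$$

With $\bar e=(e,e,-e)$, the second stage minimizes the convex function $y\mapsto\Phi(w+y\bar e)$. The right and left derivatives of $\psi(z+ye)$ at $y=0$ are $F(z)-1$ and $F^-(z)-1$. Those of $\Phi(w+y\bar e)$ are therefore

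$$F(a)+F(b)-2F^-(c)\qquad\text{and}\qquad F^-(a)+F^-(b)-2F(c).\tag{5}$$

The first step is to show that $F$ is piecewise linear. The argument is related to the classical characterizations of quasi-arithmetic means by their invariance properties [6, Chapter III].

Let $Y$ be the rule given by (c), and extend it to $R^{3d}$ by $Y(w)=c_1+Y(w+c_1\bar e)$. The extension is optimal almost everywhere and satisfies $Y(w+y\bar e)=Y(w)-y$. There is a finite family $\mathcal H$ of nonconstant affine functions, each constant in the direction $\bar e$, such that $Y$ equals an affine function $\ell_C$ on each open cell $C$. Since $\Phi$ is continuous, $\ell_C(w)$ is optimal at every $w$ in the closure of $C$.

Restrict the members of $\mathcal H$ and the functions $\ell_C$ to the diagonal $\{(z,z,z)\}$. Let $\mathcal G$ be the finite family of those restrictions which are not identically zero. Fix $z^0\in R^d$ at which no member of $\mathcal G$ vanishes, and put $w^0=(z^0,z^0,z^0)$. Any member of $\mathcal H$, or any $\ell_C$, which vanishes at $w^0$ then vanishes on the whole diagonal. Such a function is a linear function of

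$$(p,p')=(a-c,\ b-c).$$

Choose an open cell $C$ whose closure contains $w^0$. We claim that $F$ is affine near $z^0$.

Suppose first that $\ell_C(w^0)\ne0$. The function $\Phi(w^0+y\bar e)$ is convex and even in $y$ and has a nonzero minimizer, so it is constant near $y=0$. By (5), $F(z^0+ye)=F^-(z^0-ye)$ for small $y>0$. Monotonicity shows that $F$ is constant near $z^0$.

Suppose instead that $\ell_C(w^0)=0$. The equation $\ell_C=0$ defines a hyperplane $\Lambda$ through the origin in the space $R^{2d}$ of pairs $(p,p')$. Near $w^0$, the cell $C$ is described by strict homogeneous linear inequalities in $(p,p')$. These cut out a relatively open cone $\Lambda_0\subset\Lambda$. The cone is nonempty, because for $w\in C$ close to $w^0$ the point $w+\ell_C(w)\bar e$ lies in $C$, is close to $w^0$, and is a zero of $\ell_C$.

Hence there is $\rho>0$ such that $y=0$ is optimal at $(z+p,z+p',z)$ whenever $|z-z^0|<2\rho$, $(p,p')\in\Lambda_0$ and $|(p,p')|<\rho$. For each such pair, (5) gives

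$$F(z+p)+F(z+p')=2F(z)\tag{6}$$

for almost every such $z$.

Convolve $F$ with a smooth probability density supported in the ball of radius $\rho$ about the origin. The smoothed function satisfies (6) for all $|z-z^0|<\rho$. Let $H$ be its Hessian at one of these points. Replace $(p,p')$ by $\lambda(p,p')$, differentiate twice in $\lambda$, and let $\lambda\downarrow0$. This gives

$$p^{\mathsf T}Hp+p'^{\mathsf T}Hp'=0\tag{7}$$

on a nonempty open subset of $\Lambda$, and therefore on all of $\Lambda$.

A quadratic form that vanishes on a hyperplane is a product of two linear forms, so its rank is at most 2. The form in (7) has rank $2\operatorname{rank}H$. If $H$ had rank 1, this form would be semidefinite of rank 2, and its zero set could not contain a hyperplane. Thus $H=0$. Shrinking the smoothing density shows that $F$ agrees almost everywhere near $z^0$ with an affine function. By right continuity it does so everywhere near $z^0$, and the claim is proved.

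It follows that $F$ is affine on each open cell of $\mathcal G$. It is affine on every other cell $S$ as well. To see this, choose a positive vector $k$ parallel to none of the hyperplanes defined by $\mathcal G$. For $z\in S$ and small $\lambda>0$, the point $z+\lambda k$ lies in an open cell depending only on $S$, and $F(z+\lambda k)\to F(z)$ as $\lambda\downarrow0$.

The second step is to recover $\mu$. Fix a cell $S$ of $\mathcal G$. Let $z$ range over a compact subset of $S$, and let $\rho>0$ be sufficiently small. For each $\sigma\in\{-1,1\}^d$, the cell containing $z+\rho\sigma$ depends only on $S$ and $\sigma$. Consequently

$$\mu\big(z+(-\rho,\rho]^d\big)=\sum_\sigma\sigma_1\cdots\sigma_d\,F(z+\rho\sigma)=A_S(z)+\kappa_S\rho,\tag{8}$$

where $A_S$ is affine and $\kappa_S$ is constant. Letting $\rho\downarrow0$ gives $A_S(z)=\mu(\{z\})$. There are only countably many atoms, so $A_S$ vanishes on $S$ when $\dim S\ge1$, and then $\kappa_S\ge0$.

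If $\dim S\ge2$, a fixed two-dimensional disc in $S$ contains the centers of at least a constant times $\rho^{-2}$ disjoint cubes of the form (8). Their total mass is at most 1, which forces $\kappa_S=0$. Hence $\mu(S)=0$, and $\mu$ is carried by the finitely many cells of dimensions 0 and 1.

If $\dim S=1$, a small cube centered on $S$ meets no other cell of dimension 0 or 1. Cutting a compact subinterval of $S$ into equal short intervals and using (8) shows that $\mu$ is a constant multiple of length on $S$. The constant is zero if $S$ is unbounded. Thus $\mu$ is segmental, and Theorem 1 is proved. ∎

It remains to treat the variant of (1) in which costs and matrices are random too. For $3\le t\le N$, let $q_t$ be an affine function of a random vector $\eta_t$, and let $(T_t,W_t)$ be an affine function of a random vector $\theta_t$. Both are observed together with $\xi_t$. The distributions of these vectors are fixed, and the affine functions are part of the program.

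**THEOREM 2.** *For $3\le t\le N$, let $\eta_t$ and $\theta_t$ be bounded and let $\xi_t$ have a finite mean. Suppose all these vectors and $\xi_2$ are mutually independent. Then statement (b) holds for all programs of this kind if and only if there is a stage $s$, $3\le s\le N$, such that*

*(i) $\xi_s$ is segmental, and $\xi_t$ has finite support for all other $t\ge3$;*

*(ii) $\eta_t$ has finite support for $3\le t<s$;*

*(iii) every $\theta_t$ has finite support.*

*In that case, if some $x^0$ has a finite objective value, every stage $t\ge3$ has, for almost all $(\eta_t,\theta_t)$, an optimal solution which is continuous and piecewise linear in its right-hand side $r$ on the polyhedron where its value is finite.*

*Proof.* Sufficiency uses the following fact, which is the polyhedrality result of [3]. If $f\in\mathcal P$, $q$ is a bounded random vector and

$$v(r,q)=\inf\{qy+f(y):Wy=r\},$$

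then $Ev(\cdot,q)\in\mathcal P$.

For completeness, here is the argument. By Lemma 1 we may suppose that $v(\cdot,q)$ is almost surely polyhedral with domain $D$. Choose cells so that every $W\Gamma_i$ is a union of cells. Let $r\in D$, let $\pi$ be a subgradient of $v(\cdot,q)$ at $r$, and let $\Gamma_i$ contain a minimizer in its relative interior. The function $qy+f(y)-\pi Wy$ has a global minimum at that point and is affine on $\Gamma_i$, so it is minimal throughout $\Gamma_i$. Hence $v(\cdot,q)$ is affine on $W\Gamma_i$, which contains the closure of the cell of $r$. The cells do not depend on $q$. For fixed $r$, the finite values of $v(r,q)$ are given by a minimum of finitely many affine functions of $q$, and so are bounded. Taking expectations proves the fact.

Assume (i)–(iii). This fact and finite summation give $Q_t\in\mathcal P$ for $t>s$. At stage $s$, average first over $\eta_s$, then over $\xi_s$ by Lemma 2, and then over the finitely many values of $\theta_s$. The result is $Q_s\in\mathcal Q$. For $3\le t<s$ the expectations are finite sums, so Lemma 1 gives $Q_t\in\mathcal Q$. If a value function were nowhere finite with positive probability, the objective would be nowhere finite. So when the objective is finite at $x^0$, Lemma 1 supplies all the stated rules.

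Conversely, assume (b) for all programs. By Theorem 1, $\zeta$ is segmental, and so is each $\xi_t$, $t\ge3$. If two of these had infinite support, then by independence their joint distribution would dominate a positive multiple of area on a product of two nondegenerate segments. It could not then be carried by finitely many segments. This proves (i), where we take $s=3$ if all the supports are finite.

A segmental scalar variable with infinite support has a constant positive density on some interval. An affine change therefore turns it into a variable $\tau$ whose distribution function satisfies

$$F_\tau(z)=F_\tau(0)+\kappa z\qquad(|z|\le1),\qquad\kappa>0.\tag{9}$$

Suppose a component of some $\theta_t$ has infinite support. Multiplied by a decision variable fixed at 1, it can serve as the demand in (4) with $d=1$. It is therefore segmental, and yields a variable $\tau$ satisfying (9). Let $\xi_2=(\alpha,\beta)$ be uniform on $(0,1)^2$. Choose $y$ at the second stage, carry $\alpha,\beta,y$ forward, and charge at stage $t$ the cost

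$$(\tau-y)^++(\beta\tau+\alpha-y)^++2(1-F_\tau(0))\,y .$$

Near $y=\alpha/(1+\beta)$, the expected cost has derivative $\kappa\,(y+(y-\alpha)/\beta)$. By convexity, $\alpha/(1+\beta)$ is the unique optimal decision. This function is not piecewise linear, which proves (iii).

Suppose (ii) fails. Then $s>3$, so $\xi_s$ has infinite support and some affine function $\tau$ of $\xi_s$ satisfies (9). For a variable $z\in[0,1]$ chosen before stage $s$, the stage-$s$ cost

$$\kappa^{-1}\big[(\tau-z)^++(1-F_\tau(0))z\big]$$

has expectation $z^2/2$ plus a constant. Also, for some $t$ with $3\le t<s$, an affine function $\gamma$ of $\eta_t$ has infinite support contained in $[0,1]$.

At the second stage choose $y,y'\in[0,1]$ with $y-y'=\xi_2$. At stage $t$ choose $z\in[0,y]$ at cost $-\gamma z$. Attach the quadratic cost just constructed to both $y'$ and $z$. The optimal $z$ is $\min(\gamma,y)$, so up to a constant the second-stage objective is

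$$\tfrac12E\big[((\gamma-y)^+)^2\big]+\tfrac12(y-\xi_2)^2 .$$

Put $R(y)=y-E(\gamma-y)^+$, and let $\xi_2$ be uniform on $[R(0),R(1)]$. The stationary point $y=R^{-1}(\xi_2)$ is feasible, and it is the unique optimum by strict convexity. But the right derivative $1+P(\gamma>y)$ of $R$ takes infinitely many values on $[0,1)$. So $R^{-1}$ is not piecewise linear, a contradiction. ∎

Both theorems concern all programs over given distributions, and a special class of programs may admit more distributions. In a three-stage program with simple recourse, $Q_3$ is a sum of terms each involving one component of $p_3(\xi_3)$. By Lemmas 1 and 2 it is then enough that each component be segmental. For instance, the counterexample in [11] acquires a piecewise linear rule if its triangular demand is made uniform.

Similarly, by Archimedes' theorem every nonconstant affine function of a uniform point on the sphere in $R^3$ is uniformly distributed. Over this distribution, (b) holds for every three-stage program with simple recourse, although it fails for (4). Programs with simple recourse therefore cannot replace (4) in Theorem 1.

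Continuity cannot be added to the last assertion of Theorem 1. If $\xi_3$ is uniform on $[0,1]$ and $\xi_4$ is the indicator of $\{\xi_3>1/2\}$, the pair is segmental. Yet a third-stage decision that is charged its distance from $\xi_4$ must jump at $\xi_3=1/2$.

## REFERENCES

[1] E. M. L. Beale, *The use of quadratic programming in stochastic linear programming*, RAND Corporation Paper P-2404, 1961.

[2] B. C. Eaves, On quadratic programming, *Management Science* 17 (1971), 698–711.

[3] M. Forcier, S. Gaubert and V. Leclère, Exact quantization of multistage stochastic linear problems, *SIAM Journal on Optimization* 34 (2024), 533–562.

[4] M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Research Logistics Quarterly* 3 (1956), 95–110.

[5] S. J. Garstka and R. J.-B. Wets, On decision rules in stochastic programming, *Mathematical Programming* 7 (1974), 117–143.

[6] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, Cambridge University Press, 1934.

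[7] F. V. Louveaux, A solution method for multistage stochastic programs with recourse with application to an energy investment problem, *Operations Research* 28 (1980), 889–902.

[8] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[9] J. Spjøtvold, P. Tøndel and T. A. Johansen, Continuous selection and unique polyhedral representation of solutions to convex parametric quadratic programs, *Journal of Optimization Theory and Applications* 134 (2007), 177–189.

[10] D. W. Walkup and R. J.-B. Wets, Stochastic programs with recourse, *SIAM Journal on Applied Mathematics* 15 (1967), 1299–1314.

[11] D. W. Walkup and R. J.-B. Wets, *A note on decision rules for stochastic programs*, Mathematical Note No. 560, Boeing Scientific Research Laboratories, 1968.
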